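# Asymptotic Normality of Kernel Maximum Moment Regression at the True Structural Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study MMR-IV, the instrumental variable (IV) estimator that minimizes a kernel maximum moment loss over a reproducing kernel Hilbert space (RKHS). Its known functional central limit theorem keeps the regularization parameter $\lambda$ away from zero and is centered at a biased function. First, we prove a central limit theorem in the RKHS that is centered at the true structural function. It takes $\lambda$ of order $1/n$, normalizes by the square root of the Hessian of the objective, and needs no source, link, entropy or compactness condition. Second, we show that $1/n$ is the only order for which this holds in every identified model, and we find the limit when identification fails. Lastly, we obtain asymptotically exact bootstrap confidence ellipsoids and, in Sobolev models, pointwise asymptotic normality.

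## 1 Introduction

When a treatment and an outcome share unobserved causes, regression does not recover the causal effect. An instrument can restore identification, but a nonlinear effect must then be found by solving an ill-posed integral equation [2]. Estimators of the solution are regularized, and the resulting bias is the main obstacle to inference.

Available estimators use series [2, 3], kernel smoothing [4], or RKHSs in two-stage or adversarial form [5, 6]. Zhang, Imaizumi, Schölkopf and Muandet [1] introduced a one-step alternative, MMR-IV, based on the maximum moment restriction (MMR) of [7]. Their main nonparametric result [1, Theorem 2] states that $\sqrt n(\hat f_\lambda-f_{\lambda_0})$ has a Gaussian limit in the RKHS. It assumes compact sample spaces, an entropy bound, and $\lambda=\lambda_0+o(n^{-1/2})$ with $\lambda_0>0$. The center $f_{\lambda_0}$ is a penalized population minimizer, and removing its bias is left open in [1, Remark 1]. Later results reach the true function $f^*$ by imposing source conditions, either for a scalar functional [10] or for a different kernel estimator [11].

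In this paper, we remove the bias without a source condition. The analyses in [9, 10] take $n\lambda\to\infty$, because their bounds on the stochastic error have order $(n\lambda)^{-1/2}$. We show that identification alone improves this to $o((n\lambda)^{-1/2})$. This permits $\lambda\asymp1/n$, where the normalized bias vanishes for every $f^*$ in the RKHS.

The paper makes five contributions.

1. We prove a central limit theorem in the RKHS centered at $f^*$ (Theorem 1). The underlying expansion also recovers [1, Theorem 2] without its entropy and compactness assumptions.
2. We show that $\lambda\asymp1/n$ is necessary and sufficient for the theorem to hold in all identified models, and that no scalar normalization could replace ours (Theorem 2).
3. We derive the limit law without identification (Theorem 3).
4. We construct asymptotically exact confidence ellipsoids, with a finite-sample bound on the coverage error (Theorem 4). They need none of the source, link, eigenvalue-decay and strong-instrument conditions of [11].
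5. In Sobolev models, we prove pointwise normality around $f^*(x)$ in a regime where $n\lambda\to0$ (Theorem 5).

Section 2 fixes the setting and Section 3 describes the procedure. Section 4 states the results, and Section 5 compares them with earlier work. The appendix contains the proofs.

## 2 Preliminaries

### 2.1 Instrumental Variable Regression

We observe an i.i.d. sample $(x_i,y_i,z_i)_{i\le n}$ from the law $P$ of a treatment $X\in\mathcal X$, an outcome $Y\in\mathbb R$ and an instrument $Z\in\mathcal Z$. The model is
$$Y=f^*(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid Z]=0. \tag{1}$$
Let $l$ and $k$ be kernels on $\mathcal X$ and $\mathcal Z$, with RKHSs $\mathcal H_l,\mathcal H_k$ and feature maps $\psi(x)=l(x,\cdot)$, $\phi(z)=k(z,\cdot)$. We write $\|\cdot\|$ for RKHS and operator norms, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, $P_n$ for the sample mean, and $\rightsquigarrow$ for convergence in law.

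**Assumption 1.** The kernels are measurable and bounded by one, their RKHSs are separable, and $\mathbb E Y^2<\infty$.

Any bounded kernel can be rescaled to meet this bound.

### 2.2 Maximum Moment Restriction

Define $m=\mathbb E[Y\phi(Z)]$ and the Hilbert–Schmidt operator $S:\mathcal H_l\to\mathcal H_k$ by $Sf=\mathbb E[f(X)\phi(Z)]$. Let $\hat m,\hat S$ be their sample versions. The MMR risk of [1] and its V-statistic estimate are
$$R_k(f)=\|m-Sf\|^2,\qquad \hat R_V(f)=\|\hat m-\hat Sf\|^2 .$$
Put $A=S^*S+\lambda I$ and $\hat A=\hat S^*\hat S+\lambda I$, suppressing the dependence on $\lambda>0$. With the penalty $\lambda\|f\|^2$, the two risks are minimized by
$$f_\lambda=A^{-1}S^*m,\qquad \hat f_\lambda=\hat A^{-1}\hat S^*\hat m .$$
The latter is the estimator $\hat f_V$ of [1].

**Assumption 2.** The equation $Sf=m$ has a solution in $\mathcal H_l$. We write $f^*$ for the solution of least norm and set $\varepsilon=Y-f^*(X)$.

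**Assumption 3.** If $f\in\mathcal H_l$ and $Sf=0$, then $f(X)=0$ almost surely.

Call $k$ integrally strictly positive definite (ISPD) if $\int\phi\,d\nu\ne0$ for every nonzero finite signed measure $\nu$. For such $k$, Assumption 2 says that (1) holds with $f^*\in\mathcal H_l$, and Assumption 3 is the identification condition [1, Assumption 2].

Let $S=U(S^*S)^{1/2}$ be the polar decomposition. Let $P_0$ and $Q_0$ be the orthogonal projections onto $\ker S$ and $\ker S^*$. The operators $F=A^{-1/2}S^*$ and $\hat F=\hat A^{-1/2}\hat S^*$ have norm at most one. Two quantities govern our analysis:
$$\mathcal N(\lambda)=\mathbb E\|A^{-1/2}\psi(X)\|^2\le 1/\lambda,\qquad \beta(\lambda)=\sqrt\lambda\,\|A^{-1/2}f^*\|.$$

**Lemma 1.** *Under Assumption 1, $\sqrt\lambda A^{-1/2}\to P_0$ and $F\to U^*$ strongly as $\lambda\downarrow0$. Assumption 2 implies $\beta(\lambda)\to0$. Assumption 3 is equivalent to $\lambda\mathcal N(\lambda)\to0$.*

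By the central limit theorem in Hilbert space,
$$(M_n,W_n):=\sqrt n(\hat m-m,\ \hat S-S)\rightsquigarrow(M,W),$$
where $(M,W)$ is centered Gaussian and operators carry the Hilbert–Schmidt norm. Under Assumption 2,
$$\xi_n:=M_n-W_nf^*=n^{-1/2}\sum_i\varepsilon_i\phi(z_i)\rightsquigarrow\xi\sim N(0,\Omega),\qquad \Omega=\mathbb E[\varepsilon^2\phi(Z)\otimes\phi(Z)],$$
jointly with $W_n$.

## 3 Our Method

### 3.1 Normalization and Hyperparameter Selection

The Hessian of the penalized empirical risk is $2\hat A$. As in a Wald statistic, we normalize the error by $\hat A^{1/2}$. Since $\hat m=\hat Sf^*+n^{-1/2}\xi_n$,
$$T_n:=\sqrt n\,\hat A^{1/2}(\hat f_\lambda-f^*)=\hat F\xi_n-\sqrt n\,\lambda\hat A^{-1/2}f^*. \tag{2}$$
We will see that replacing $\hat F$ by $F$ costs $\sqrt{\mathcal N(\lambda)/n}$, and that the last term has size $\sqrt{n\lambda}\,\beta(\lambda)$. By Lemma 1, both vanish when $\lambda=c/n$, for any constant $c>0$.

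### 3.2 A Practical Algorithm

Let $\mathbf K,\mathbf L$ be the Gram matrices of $k,l$, and let $\mathbf l_x=(l(x,x_i))_{i\le n}$.

**Algorithm 1.** *Input:* the data, $c>0$ and a level $\alpha\in(0,1)$.

1. Set $\lambda=c/n$, $\mathbf G=(\mathbf{KL}+n^2\lambda I)^{-1}\mathbf K$, $\hat f_\lambda(x)=\mathbf l_x^\top\mathbf G\mathbf y$ and $\hat\varepsilon_i=y_i-\hat f_\lambda(x_i)$.
2. Draw independent standard normal $w_i$ and put $T^\flat=\hat F\,n^{-1/2}\sum_iw_i\hat\varepsilon_i\phi(z_i)$. With $v_i=w_i\hat\varepsilon_i$, its squared norm is $n^{-1}\mathbf v^\top\mathbf{KLG}\mathbf v$.
3. Let $\hat c_\alpha$ be the $(1-\alpha)$-quantile of $\|T^\flat\|$ given the data.
4. Return $\mathcal C_n=\{f\in\mathcal H_l:\sqrt n\|\hat A^{1/2}(f-\hat f_\lambda)\|\le\hat c_\alpha\}$.

By Cauchy–Schwarz, every $f\in\mathcal C_n$ lies in the band $\hat f_\lambda(x)\pm\hat c_\alpha\hat s(x)$ at all $x$, where
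$$\hat s(x)^2=n^{-1}\|\hat A^{-1/2}\psi(x)\|^2=c^{-1}\{l(x,x)-\mathbf l_x^\top\mathbf G\mathbf l_x\}.$$
This is $n$ times the posterior variance in the Gaussian process model of [1, Section 4.2].

## 4 Theoretical Results: Consistency and Asymptotic Normality

### 4.1 Expansion and Consistency

Let $r_\lambda=m-Sf_\lambda$ and $\kappa_\lambda^2=\min_f\{R_k(f)/\lambda+\|f\|^2\}$. Under Assumption 2, $\kappa_\lambda\le\|f^*\|$. Define the linear map
$$L_\lambda(M,W)=F(M-Wf_\lambda)+A^{-1/2}W^*r_\lambda .$$

**Proposition 1 (Uniform expansion).** *Suppose Assumption 1 holds, and let $\underline\lambda_n>0$ be deterministic with $\mathcal N(\underline\lambda_n)/n\to0$. Then*
$$\sup_{\lambda\ge\underline\lambda_n}\frac{\|\sqrt n\hat A^{1/2}(\hat f_\lambda-f_\lambda)-L_\lambda(M_n,W_n)\|}{1+\kappa_\lambda}=O_P\Big(\sqrt{\mathcal N(\underline\lambda_n)/n}\Big).$$

If $\lambda=\lambda_0+o(n^{-1/2})$ with $\lambda_0>0$, then $\hat A^{-1/2}$ and $L_\lambda$ converge in norm, and $\|f_\lambda-f_{\lambda_0}\|=O(|\lambda-\lambda_0|)$. Hence
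$$\sqrt n(\hat f_\lambda-f_{\lambda_0})\rightsquigarrow(S^*S+\lambda_0I)^{-1/2}L_{\lambda_0}(M,W).$$
This is the asymptotic normality of [1, Theorem 2], under Assumption 1 alone.

**Proposition 2 (Consistency).** *Suppose Assumptions 1–3 hold. Let $\lambda$, possibly data-dependent, satisfy $\lambda=o_P(1)$ and $(n\lambda)^{-1}=O_P(1)$. Then $\|\hat f_\lambda-f^*\|=o_P(1)$ and*
$$\sqrt n\hat A^{1/2}(\hat f_\lambda-f_\lambda)=U^*\xi_n+o_P(1). \tag{3}$$

### 4.2 Asymptotic Normality in the RKHS

The following is our main result.

**Theorem 1 (Asymptotic normality at $f^*$).** *Suppose Assumptions 1–3 hold. Let $\lambda$, possibly data-dependent, satisfy $n\lambda+(n\lambda)^{-1}=O_P(1)$. Then*
$$\sqrt n\,\hat A^{1/2}(\hat f_\lambda-f^*)=U^*\xi_n+o_P(1)\ \rightsquigarrow\ \mathbb G\sim N(0,U^*\Omega U)\quad\text{in }\mathcal H_l. \tag{4}$$
*The same holds with $A$ in place of $\hat A$. More generally, under the conditions of Proposition 2, the expansion (4) holds if and only if $\sqrt{n\lambda}\,\beta(\lambda)=o_P(1)$.*

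#### 4.2.1 Connection to Efficiency

**Corollary 1.** *Under the conditions of the first part of Theorem 1, let $\ell_q(f)=\mathbb E[q(Z)f(X)]$ and $\bar q=UU^*q$. Uniformly over $q$ in the unit ball of $\mathcal H_k$,*
$$\sqrt n\{\ell_q(\hat f_\lambda)-\ell_q(f^*)\}=n^{-1/2}\sum_i\varepsilon_i\bar q(z_i)+o_P(1).$$
*If $\{\mathbb E[f(X)\mid Z]:f\in\mathcal H_l\}$ is dense in $L^2(P_Z)$, the asymptotic variance of a given functional is the same for all kernels $k$ under which it has this form.*

In this just-identified case, $k$ determines which functionals are covered but has no first-order effect on their variance. This agrees with the general principle of [12], and settles for these functionals the question of kernel choice raised in [1].

### 4.3 Sharpness

**Theorem 2 (Necessary and sufficient regularization).** *Let $\mathcal X,\mathcal Z$ be unit cubes. Let $k,l$ be continuous and bounded by one, with $k$ ISPD and $\dim\mathcal H_l=\infty$. Let $\mathcal P$ be the set of laws satisfying Assumptions 1–3, and let $\lambda=\lambda_n>0$ be deterministic.*

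*(a) $T_n$ converges in law in $\mathcal H_l$ for every $P\in\mathcal P$ if and only if*
$$0<\liminf n\lambda_n\le\limsup n\lambda_n<\infty .$$

*(b) $\|\hat f_\lambda-f^*\|=o_P(1)$ for every $P\in\mathcal P$ if and only if $\lambda_n\to0$ and $\liminf n\lambda_n>0$.*

*(c) For any estimators $\tilde f_n$ and any $\gamma_n\to\infty$, there is $P\in\mathcal P$ under which $\gamma_n\|\tilde f_n-f^*\|$ is not bounded in probability.*

By (c), the statement of [1, Theorem 2] becomes false if $f_{\lambda_0}$ is simply replaced by $f^*$, whatever the estimator. The normalization has to change. The next result shows what Assumption 3 contributes.

**Theorem 3 (Limit without identification).** *Suppose Assumptions 1 and 2 hold, and $\lambda$ is deterministic with $n\lambda\to c\in(0,\infty)$. Put $W_0=Q_0WP_0$. Then, jointly in $\mathcal H_l$,*
$$T_n\rightsquigarrow U^*\xi+(W_0^*W_0+cI)^{-1/2}W_0^*\xi,\qquad \hat f_\lambda-f^*\rightsquigarrow(W_0^*W_0+cI)^{-1}W_0^*\xi .$$

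We have $W_0=0$ under Assumption 3. We also have $W_0=0$ under the dual condition that $S^*q=0$ forces $q(Z)=0$ almost surely. Either condition therefore gives a Gaussian limit.

If both fail, the limit can be non-Gaussian, as in partially identified linear models [13]. For independent random signs $X,Z,Y$ and linear kernels, the limit of $T_n$ is $w_1w_2/(w_1^2+c)^{1/2}$, with $w_1,w_2$ independent standard normal.

### 4.4 Coverage

**Theorem 4 (Validity of Algorithm 1).** *Let $\lambda=c/n$. Suppose Assumptions 1 and 2 hold, $\mathbb E\varepsilon^4\le b_0$, and $\|F\Omega F^*\|\ge\sigma_0^2>0$. There is $C$, depending only on $(c,b_0,\sigma_0)$, such that for all $\alpha$,*
$$|\Pr(f^*\in\mathcal C_n)-(1-\alpha)|\le C\eta^{1/7},\qquad \eta=\sqrt{\lambda\mathcal N(\lambda)}+\beta(\lambda)+n^{-1/2}.$$
*In particular, for a fixed law satisfying Assumptions 1–3 with $\mathbb E\varepsilon^4<\infty$ and $U^*\Omega U\neq0$, the coverage tends to $1-\alpha$. In that case the half-width $\hat c_\alpha\hat s$ tends to zero in probability in $L^2(P_X)$. If $l$ is continuous, it does so uniformly on compact subsets of the support of $P_X$.*

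Coverage is therefore uniform over any class with common $b_0,\sigma_0$ on which $\eta\to0$ uniformly. We have not optimized the exponent $1/7$.

### 4.5 Pointwise Asymptotic Normality

Theorem 1 does not in general give a limit law for $\hat f_\lambda(x)$. We obtain one with much smaller $\lambda$. By Theorem 2, that regime needs further structure. Let $H^s$ be the Sobolev space of order $s$ on the torus $\mathbb T^d$.

**Assumption 4.** $\mathcal X=\mathcal Z=\mathbb T^d$, and $X$ and $Z$ have densities bounded above and away from zero. Up to equivalent norms, $\mathcal H_l=H^a$ and $\mathcal H_k=H^b$, with $a>d$ and $b>d/2$. For some $\tau\ge0$,
$$\|Sf\|\asymp\|f\|_{H^{-b-\tau}}\ \ (f\in\mathcal H_l),\qquad \|S^*q\|\asymp\|q\|_{H^{-a-\tau}}\ \ (q\in\mathcal H_k).$$
Finally, $\mathbb E[\varepsilon^2\mid Z]$ is bounded away from zero and $\mathbb E[|\varepsilon|^3\mid Z]$ is bounded.

For example, the displayed conditions hold when $Z$ is uniform and $X=Z+V$, with $V$ independent of $Z$ and $|\mathbb Ee^{2\pi i j\cdot V}|\asymp(1+|j|)^{-\tau}$.

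**Theorem 5 (Pointwise normality).** *Suppose Assumptions 1, 2 and 4 hold. Let $\lambda=J^{-2(a+b+\tau)}$, where the deterministic sequence $J$ satisfies $n=O(J^{2a+2\tau})$ and $J^{2d+2\tau}=o(n)$. Compute $\mathbf G$ with this $\lambda$, and put*
$$\hat\sigma(x)^2=\sum_i(\mathbf l_x^\top\mathbf G)_i^2\,\{y_i-\hat f_{1/n}(x_i)\}^2 .$$
*Then for every $x$, $\hat\sigma(x)^2$ has exact order $J^{d+2\tau}/n$ in probability, and*
$$\{\hat f_\lambda(x)-f^*(x)\}/\hat\sigma(x)\rightsquigarrow N(0,1).$$

The choice $J\asymp n^{1/(2a+2\tau)}$ has $n\lambda\asymp n^{-b/(a+\tau)}\to0$. It gives the rate $n^{-(a-d/2)/(2a+2\tau)}$, which does not depend on the smoothness $b$ of the instrument kernel. For $d=1$ this coincides with the pointwise minimax rate over Sobolev balls [14]. The theorem concerns each fixed $f^*$, and we do not claim uniform normality over a ball.

## 5 Related Work

The proof of [1, Theorem 2] follows the functional delta method of Hable [8], which needs a fixed penalty. Rates for MMR estimators under source conditions appear in [15] and are compared with other methods in [16]. For a spline version, Beyhum, Lapenta and Lavergne [9] prove consistency when $\lambda\to0$ and $n\lambda\to\infty$.

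Florens and Lapenta [17] and Girard and Lapenta [10] obtain normal limits for scalar parameters of one-step estimators. The result of [10] is the closest to Corollary 1. It treats an average marginal effect in a partially linear model. In our notation, it requires $n\lambda\to\infty$ and $n\lambda^2\to0$, and that both $f^*$ and the representer lie in $\operatorname{ran}(S^*S)$. Corollary 1 needs only $f^*\in\mathcal H_l$ and a representer in $\operatorname{ran}S^*$, and it is uniform over a ball of functionals. Error bounds and debiased inference for functionals are developed in [20, 21]. Efficiency in parametric models is studied in [18, 19].

For the whole function, the closest work is by Lob, Singh and Vijaykumar [11]. They construct bootstrap balls for the estimator of [5] under source, link, eigenvalue-decay and strong-instrument conditions, with bounded errors. Under those conditions they obtain a faster bound on undercoverage than ours, and sets that shrink in RKHS norm. Our ellipsoids shrink only in weaker norms, but need none of those conditions. Bands or pointwise limits for other estimators are given in [3, 22, 23], and quasi-Bayesian limit theory in [24].

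Several of our ideas have precedents outside IV regression. Castillo and Nickl [25] recover tight Gaussian limits and exact confidence sets by weakening the norm. Hirshberg, Maleki and Zubizarreta [26] show that kernel ridge regression with a penalty of order $1/n$ estimates regular functionals with negligible bias. Conservative ellipsoids shaped by a regularized Hessian are standard for bandits [27]. The additional difficulty here is that, at $\lambda\asymp1/n$, the error in $\hat S$ is as large as the regularization level $\sqrt\lambda$.

## 6 Conclusion and Discussion

With $\lambda\asymp1/n$, MMR-IV is asymptotically normal around the structural function in every identified, correctly specified model, and no other order of regularization has this property. Several questions remain. Our results centered at $f^*$ require $f^*\in\mathcal H_l$. The band obtained from $\mathcal C_n$ is conservative, and we do not claim that its width is optimal. We also leave open the best choice of $k$ in overidentified models.

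## Appendix A Detailed Proofs

We repeatedly use the fact that bounded, strongly convergent operators converge uniformly on compact sets. They may therefore be replaced by their limit when applied to a tight sequence. Throughout, $\Delta=\hat S-S$.

### A.1 Proof of Lemma 1

The operators $\sqrt\lambda A^{-1/2}$ and $F$ have norm at most one. Their limits can therefore be checked on singular vectors and null spaces, where they are immediate. Since $f^*\perp\ker S$, we get $\beta(\lambda)\to\|P_0f^*\|=0$.

By dominated convergence, $\lambda\mathcal N(\lambda)\to\mathbb E\|P_0\psi(X)\|^2=\sum_j\mathbb Ee_j(X)^2$, where $(e_j)$ is an orthonormal basis of $\ker S$. This vanishes exactly under Assumption 3. ∎

### A.2 A Relative Perturbation Bound

Put $\Gamma=\hat A^{-1/2}A^{1/2}$ and $\delta=\delta(\lambda)=\|\Delta A^{-1/2}\|_{\rm HS}$.

**Lemma 2.** *The function $\delta(\lambda)$ is nonincreasing, and $\mathbb E\delta(\lambda)^2\le\mathcal N(\lambda)/n$. If $\delta\le1/2$, then*
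$$\|\Gamma-I\|\le4\delta,\qquad\|\Gamma\|\le3,\qquad\|\hat F-F\|\le7\delta .$$

*Proof.* Monotonicity follows from $\delta^2=\operatorname{tr}(\Delta A^{-1}\Delta^*)$. The moment bound holds because $\Delta A^{-1/2}$ is the centered average of the operators $\phi(z_i)\otimes A^{-1/2}\psi(x_i)$.

Take orthonormal eigenbases with $Ae_j=a_j^2e_j$ and $\hat A\hat e_i=\hat a_i^2\hat e_i$, where $a_j,\hat a_i>0$. In these bases, $\Gamma-I$ has entries $(a_j/\hat a_i-1)\langle\hat e_i,e_j\rangle$. The operator $\hat A^{-1/2}(A-\hat A)A^{-1/2}$ has entries $(a_j/\hat a_i-\hat a_i/a_j)\langle\hat e_i,e_j\rangle$. Since $|t-1|\le|t-1/t|$ for $t>0$,
$$\gamma:=\|\Gamma-I\|_{\rm HS}\le\|\hat A^{-1/2}(\hat A-A)A^{-1/2}\|_{\rm HS}<\infty .$$
As $\hat A-A=\hat S^*\Delta+\Delta^*S$, the operator on the right equals $\hat F\Delta A^{-1/2}+\Gamma(\Delta A^{-1/2})^*F^*$. Hence $\gamma\le\delta+(1+\gamma)\delta$, so $\gamma\le4\delta$ and $\|\Gamma\|\le3$. The last bound follows from $\hat F-F=(\Gamma-I)F+\Gamma(\Delta A^{-1/2})^*$. ∎

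### A.3 Proof of Proposition 1

Let $\zeta=M_n-W_nf_\lambda$. We have $\hat m-\hat Sf_\lambda=r_\lambda+n^{-1/2}\zeta$ and $\lambda f_\lambda=S^*r_\lambda$. Therefore $\sqrt n\hat A(\hat f_\lambda-f_\lambda)=\hat S^*\zeta+W_n^*r_\lambda$, and
$$\sqrt n\hat A^{1/2}(\hat f_\lambda-f_\lambda)-L_\lambda(M_n,W_n)=(\hat F-F)\zeta+(\Gamma-I)A^{-1/2}W_n^*r_\lambda .$$
Note that $\kappa_\lambda^2=\|r_\lambda\|^2/\lambda+\|f_\lambda\|^2$. On the event $\delta(\underline\lambda_n)\le1/2$, Lemma 2 thus bounds the right side by
$$\delta(\underline\lambda_n)\,(7\|M_n\|+11\kappa_\lambda\|W_n\|)$$
for all $\lambda\ge\underline\lambda_n$. The moment bound on $\delta$ and tightness of $(M_n,W_n)$ finish the proof. ∎

### A.4 Proofs of Proposition 2, Theorem 1 and Corollary 1

For every $c>0$, Lemma 1 gives $\mathcal N(c/n)/n\to0$. Also $\limsup_n\Pr(\lambda<c/n)\to0$ as $c\downarrow0$. Hence $\delta(\lambda)=o_P(1)$, and the left side of (3) equals $L_\lambda(M_n,W_n)+o_P(1)$. Now
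$$L_\lambda(M_n,W_n)-U^*\xi_n=(F-U^*)\xi_n+FW_n(f^*-f_\lambda)+A^{-1/2}W_n^*r_\lambda .$$
The first term is $o_P(1)$ by Lemma 1 and tightness. From $f^*-f_\lambda=\lambda A^{-1}f^*$ we get $\|f^*-f_\lambda\|\le\beta(\lambda)$ and $\|r_\lambda\|\le\sqrt\lambda\beta(\lambda)$. The other two terms therefore have total norm at most $2\|W_n\|\beta(\lambda)=o_P(1)$. This proves (3).

It follows that
$$\hat f_\lambda-f_\lambda=(n\lambda)^{-1/2}\,\Gamma\,\sqrt\lambda A^{-1/2}\{U^*\xi_n+o_P(1)\}.$$
This is $o_P(1)$, because $\sqrt\lambda A^{-1/2}U^*\to P_0U^*=0$ strongly. Proposition 2 follows.

For Theorem 1, the difference between $T_n$ and the left side of (3) is
$$\sqrt n\hat A^{1/2}(f_\lambda-f^*)=-(\Gamma^*)^{-1}\sqrt n\,\lambda A^{-1/2}f^* .$$
Its norm is $(1+o_P(1))\sqrt{n\lambda}\,\beta(\lambda)$. This proves the stated equivalence, and it proves (4) when $n\lambda=O_P(1)$. The version with $A$ follows from $\sqrt nA^{1/2}(\hat f_\lambda-f^*)=\Gamma^*T_n$.

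For the corollary, $F^*\to U$ strongly by the argument of A.1. Hence
$$\sqrt nS(\hat f_\lambda-f^*)=F^*\Gamma^*T_n=UU^*\xi_n+o_P(1).$$
Take inner products with $q$. Under the density condition, a functional on $\mathcal H_l$ has at most one representation $\ell_q$ with $q\in L^2(P_Z)$. Since $\ell_{\bar q}=\ell_q$, the variance $\mathbb E[\varepsilon^2\bar q(Z)^2]$ does not depend on $k$. ∎

### A.5 Proof of Theorem 2

Sufficiency in (a) and (b) was proved in A.4.

**A family of models.** Since $k$ is ISPD, $\mathcal H_k$ is infinite-dimensional. Choose $q_0\in\mathcal H_k$ with $\|q_0\|=1$ and $\int q_0=0$, where integrals are with respect to Lebesgue measure. Let $(u_j)_{j\ge0}$ be an orthonormal basis of $L^2(\mathcal X)$ consisting of continuous functions, with $u_0=1$. Let $(v_j)_{j\ge0}$ be continuous and orthonormal in $L^2(\mathcal Z)$, with $v_0=1$ and $\int v_jq_0=0$.

For a nonincreasing sequence $t_j>0$ with $t_j\|u_j\|_\infty\|v_j\|_\infty\le2^{-j-1}$, give $(X,Z)$ the density
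$$\pi(x,z)=1+\sum_{j\ge1}t_ju_j(x)v_j(z)\ \ge\ 1/2 .$$
The marginals are uniform, and $\mathbb E[f(X)\mid Z]=\sum_{j\ge0}t_j(\int fu_j)v_j(Z)$ with $t_0=1$. Thus $S$ is injective and $S^*q_0=0$. Let $Y=f^*(X)+\varepsilon$, with $\varepsilon\sim N(0,1)$ independent of $(X,Z)$. Every $f^*\in\mathcal H_l$ gives a law in $\mathcal P$.

**Too much regularization.** Suppose $n\lambda\to\infty$ along a subsequence. There $\delta=o_P(1)$, so (2) gives
$$\|T_n\|\ge(1-o_P(1))\,\|\sqrt n\lambda A^{-1/2}f^*\|-\|\xi_n\| .$$
Since $S$ is compact and $\dim\mathcal H_l=\infty$, the operator $\sqrt n\lambda A^{-1/2}$ has norm $\sqrt{n\lambda}\to\infty$. By the uniform boundedness principle, $T_n$ is not bounded in probability for some $f^*$.

Suppose next that $\lambda\ge c>0$ along a subsequence. Then $\hat f_\lambda-f_\lambda=o_P(1)$ by Proposition 1, while $\|f_\lambda-f^*\|\ge c\|f^*\|/(1+c)$. So consistency requires $\lambda\to0$.

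**Too little regularization.** Suppose $\liminf n\lambda_n=0$, and take $f^*=0$. For $j\ge1$, choose $g_j\in\mathcal H_l$ with $\int g_j^2=1$ and $\int g_ju_i=0$ for $i<j$. Choose increasing $n_j$ with
$$n_j\lambda_{n_j}\|g_j\|^2\le1,\qquad\|g_j\|_\infty^2\le n_j .$$
These choices do not involve $(t_j)$, so we may also require $t_j\le n_j^{-1/2}$. From now on $n=n_j$.

Put $e_n=\hat Fq_0$, so that $\|e_n\|\le1$. We first show that $e_n$ does not tend to zero. Since $\langle e_n,\hat A^{1/2}g_j\rangle=\langle q_0,\hat Sg_j\rangle$,
$$\|e_n\|^2\ge\frac{V_j^2}{n\|\hat A^{1/2}g_j\|^2},\qquad V_j=n^{-1/2}\sum_iq_0(z_i)g_j(x_i).$$
We have $\|Sg_j\|\le\|\mathbb E[g_j(X)\mid Z]\|_{L^2}\le t_j$. The mean of the denominator is therefore at most $n\|Sg_j\|^2+\int g_j^2+n\lambda\|g_j\|^2\le3$. Moreover,
$$\mathbb EV_j=0,\qquad \mathbb EV_j^2\ge\tfrac12\textstyle\int q_0^2>0,\qquad \mathbb EV_j^4\le3+\|g_j\|_\infty^2/n\le4 .$$
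The Paley–Zygmund and Markov inequalities give $c_1>0$ such that $\Pr(\|e_n\|^2\ge c_1)\ge c_1$ for all $j$.

Let $h_n=\hat F^*e_n$. Given $(x_i,z_i)_{i\le n}$, the variable $\langle e_n,T_n\rangle=\langle h_n,\xi_n\rangle$ is normal with mean zero and variance $P_nh_n^2$. On the event just described, $h_n$ belongs to
$$\{h\in\mathcal H_k:\|h\|\le1,\ \langle h,q_0\rangle\ge c_1\}.$$
This set is weakly compact and excludes zero, and $\int h^2$ is weakly continuous on it by bounded convergence. So $\int h^2$ is bounded away from zero there. The law of large numbers for $\phi\otimes\phi$ gives $\sup_{\|h\|\le1}|P_nh^2-\int h^2|=o_P(1)$. Consequently,
$$\langle e_n,T_n\rangle\ \text{does not tend to zero in probability.} \tag{5}$$

Since $S^*q_0=0$, we have $\langle e_n,T_n\rangle=\langle q_0,W_n\hat f_\lambda\rangle$. Thus (5) rules out consistency.

Also $\|\hat Se_n\|\le\|\hat A^{1/2}e_n\|=\|\Delta^*q_0\|=o_P(1)$, so $Se_n=o_P(1)$. As $\operatorname{ran}S^*$ is dense and $\|e_n\|\le1$, we get $\langle e_n,g\rangle=o_P(1)$ uniformly over $g$ in any compact set. Thus (5) also rules out tightness of $T_n$. This completes (a) and (b).

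**Part (c).** We use a standard Baire category argument. Fix one of the designs above, and write $P_f$ for the sample law when $f^*=f$. If the claim fails, $\mathcal H_l$ is the union over integers $N$ of the sets
$$E_N=\{f:P_f(\gamma_n\|\tilde f_n-f\|\le N)\ge3/4\text{ for all }n\ge N\}.$$
Some $E_N$ is then dense in a ball, say of radius $2\rho$. Fix $n\ge N$ with $2N/\gamma_n<\rho/2$.

The embedding $\mathcal H_l\to L^2(P_X)$ is compact, so there are vectors of norm $\rho$ with arbitrarily small $L^2$ norm. We can therefore find $f,f'\in E_N$ with $\|f-f'\|>\rho/2$ and $n\|f-f'\|_{L^2}^2<1/4$. By Pinsker's inequality, the total variation distance between $P_f$ and $P_{f'}$ is below $1/4$. The two events defining membership in $E_N$ are disjoint, yet they have $P_f$-probabilities at least $3/4$ and $1/2$. This is a contradiction. ∎

### A.6 Proof of Theorem 3

By (2), both statistics are functions of $(\xi_n,W_n)$. By Skorokhod's representation theorem, it suffices to treat a deterministic convergent sequence $(\xi_n,W_n)\to(\xi,W)$.

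For $R:\mathcal H_l\to\mathcal H_k$, let $D(R)$ be the self-adjoint operator $(q,f)\mapsto(Rf,R^*q)$ on $\mathcal H_k\oplus\mathcal H_l$. Then
$$H_n:=\lambda^{-1/2}D(\hat S)=\lambda^{-1/2}D(S)+V_n,\qquad V_n\to V:=c^{-1/2}D(W)\ \text{in norm}.$$
The projection onto $\ker D(S)$ is $\Pi=Q_0\oplus P_0$, and $V_0:=\Pi V\Pi=c^{-1/2}D(W_0)$. Let $h$ be bounded and Lipschitz, with limits at $\pm\infty$. We find the strong limit of $h(H_n)$ on two kinds of vectors.

First, let $D(S)u=su$ with $s\ne0$. Then $(D(\hat S)-s)u\to0$, so the spectral measure of $D(\hat S)$ at $u$ concentrates at $s$. Hence $h(H_n)u\to h(\pm\infty)u$, according to the sign of $s$.

Second, let $u\in\ker D(S)$ with $V_0u=\nu u$. Given $\omega>0$, choose $w$ with $\|D(S)w-(I-\Pi)Vu\|\le\omega$, and set $u_n=u-\sqrt\lambda w$. Then $u_n\to u$ and
$$(H_n-\nu)u_n\to(I-\Pi)Vu-D(S)w .$$
The spectral theorem gives $\|(h(H_n)-h(\nu))u_n\|\le\operatorname{Lip}(h)\|(H_n-\nu)u_n\|$. Since $\omega$ is arbitrary, $h(H_n)u\to h(V_0)u$.

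These vectors span a dense subspace, because $D(S)$ and $V_0$ are compact. Apply the result with $h(t)=t(1+t^2)^{-1/2}$ to vectors $(q,0)$, and with $h(t)=(1+t^2)^{-1/2}$ to vectors $(0,f)$. We obtain the strong limits
$$\hat F\to U^*+(W_0^*W_0+cI)^{-1/2}W_0^*,\qquad \sqrt\lambda\hat A^{-1/2}\to\sqrt c\,(W_0^*W_0+cI)^{-1/2}P_0 .$$
Insert these into (2) and into $\hat f_\lambda-f^*=n^{-1/2}\hat A^{-1/2}T_n$. Since $P_0f^*=0$ and $P_0U^*=0$, the stated limits follow. ∎

### A.7 Proof of Theorem 4

Constants $C$ depend only on $(c,b_0,\sigma_0)$, and we may assume $\eta\le1$. Let $G\sim N(0,\Sigma)$ with $\Sigma=F\Omega F^*$. Let $\mathcal E=\{\delta\le1/2\}$. By Lemma 2, $\mathbb E\delta^2\le C\eta^2$ and $\Pr(\mathcal E^c)\le C\eta^2$.

**Linearization.** By (2) and Lemma 2, on $\mathcal E$,
$$\|T_n-F\xi_n\|\le7\delta\|\xi_n\|+3\sqrt c\,\beta(\lambda),\qquad\|T_n\|\le\|\xi_n\|+3\sqrt c .$$
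Let $T^\circ=Fn^{-1/2}\sum_iw_i\varepsilon_i\phi(z_i)$, and write $\mathbb E_w$ for expectation given the data. On $\mathcal E$,
$$\mathbb E_w\|T^\flat-T^\circ\|\le\{P_n(\hat f_\lambda-f^*)^2\}^{1/2}+7\delta(P_n\varepsilon^2)^{1/2},$$
and $|\hat f_\lambda(x)-f^*(x)|\le3n^{-1/2}\|T_n\|\,\|A^{-1/2}\psi(x)\|$. Cauchy–Schwarz now yields
$$\mathbb E\big[1_{\mathcal E}\|T_n-F\xi_n\|\big]+\mathbb E\big[1_{\mathcal E}\|T^\flat-T^\circ\|\big]\le C\eta. \tag{6}$$

**Anti-concentration.** Write $\|G\|^2=\sigma_1^2w^2+R^2$, where $\sigma_1^2=\|\Sigma\|$ and $w$ is standard normal and independent of $R\ge0$. Let $0<\omega\le1$. Given $R$, the event $t\le\|G\|\le t+\omega$ confines $\sigma_1|w|$ to an interval of length at most $(2R\omega+\omega^2)^{1/2}$. This follows from concavity of $s\mapsto(s^2-R^2)^{1/2}$ on $[R,\infty)$. Since $\mathbb ER^2\le\mathbb E\varepsilon^2$,
$$\sup_t\Pr(t\le\|G\|\le t+\omega)\le C\sqrt\omega. \tag{7}$$

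**Smoothing.** Fix a smooth nonincreasing $\chi$ equal to one on $(-\infty,0]$ and zero on $[1,\infty)$. For $t\ge\omega$, put $\Phi_t(v)=\chi((\|v\|-t)/\omega)$. Its $j$th derivative is bounded by $C\omega^{-j}$ for $j\le3$. Its Hessian has the form $a_1(v)I+a_2(v)\,v\otimes v/\|v\|^2$, with $|a_1|+|a_2|\le C\omega^{-2}$.

For $t\ge2\omega$, the indicator of the ball of radius $t$ lies between $\Phi_{t-\omega}$ and $\Phi_t$. Smaller balls are contained in the ball of radius $2\omega$. So (7) gives, for any random vector $V$,
$$\sup_t|\Pr(\|V\|\le t)-\Pr(\|G\|\le t)|\le\sup_{t\ge\omega}|\mathbb E\Phi_t(V)-\mathbb E\Phi_t(G)|+C\sqrt\omega. \tag{8}$$

**Gaussian approximation.** Replace the summands of $F\xi_n$ one at a time by Gaussian vectors with the same covariance (Lindeberg's method). A third-order Taylor expansion gives
$$|\mathbb E\Phi_t(F\xi_n)-\mathbb E\Phi_t(G)|\le C\omega^{-3}n^{-1/2}.$$
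Given the data, $T^\circ$ is Gaussian with covariance $\Sigma_n=P_n[\varepsilon^2F\phi\otimes F\phi]$. Interpolating along $\sqrt s\,T^\circ+\sqrt{1-s}\,G$, with $G$ independent, and using the form of the Hessian gives
$$|\mathbb E_w\Phi_t(T^\circ)-\mathbb E\Phi_t(G)|\le C\omega^{-2}\{|\operatorname{tr}(\Sigma_n-\Sigma)|+\|\Sigma_n-\Sigma\|_{\rm HS}\}.$$
The expression in braces has mean at most $2(b_0/n)^{1/2}$.

**Conclusion.** Take $\omega=\eta^{2/7}$, and let $H$ be the continuous distribution function of $\|G\|$. By (6), (8) and the Lindeberg bound, the distribution function of $\|T_n\|$ is uniformly within $C\eta^{1/7}$ of $H$. By (6), (8), the interpolation bound and Markov's inequality, the same holds for the conditional distribution function of $\|T^\flat\|$, outside an event of probability at most $C\eta^{2/7}$.

Outside that event, $|H(\hat c_\alpha)-(1-\alpha)|\le C\eta^{1/7}$. The event $\{\|T_n\|\le\hat c_\alpha\}$ then lies between the two events $\{H(\|T_n\|)\le1-\alpha\mp2C\eta^{1/7}\}$. This proves the coverage bound.

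For a fixed law as in the statement, $\eta\to0$ by Lemma 1. Also $\|F\Omega F^*\|\to\|U^*\Omega U\|>0$, because $\Omega$ is compact. Hence the coverage converges and $\hat c_\alpha=O_P(1)$. On $\mathcal E$,
$$\hat s(x)^2\le9c^{-1}\lambda\|A^{-1/2}\psi(x)\|^2 .$$
The right side has $P_X$-integral $9c^{-1}\lambda\mathcal N(\lambda)\to0$. If $l$ is continuous, it is continuous in $x$ and decreases to $9c^{-1}\|P_0\psi(x)\|^2$, which vanishes on the support of $P_X$. Dini's theorem gives the uniform statement. ∎

### A.8 Proof of Theorem 5

Put $p=a+b+\tau$, $\theta=b/p$ and $B=SS^*+\lambda I$, so that $\lambda=J^{-2p}$. Fix $x$ and define
$$h=A^{-1}\psi(x),\quad q=Sh,\qquad\hat h=\hat A^{-1}\psi(x),\quad\hat q=\hat S\hat h .$$
By (2),
$$\hat f_\lambda(x)-f^*(x)=n^{-1/2}\langle\hat q,\xi_n\rangle-\lambda\langle\hat h,f^*\rangle. \tag{9}$$

**Step 1: Norm equivalences.** We use the Heinz–Kato inequality [28]. If $C_1,C_2$ are positive operators on two Hilbert spaces, and a linear map $R$ satisfies $\|Rf\|\le c_0\|f\|$ and $\|C_2Rf\|\le c_1\|C_1f\|$, then $\|C_2^tRf\|\le c_0^{1-t}c_1^t\|C_1^tf\|$ for $t\in[0,1]$.

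Apply it in both directions to the map from $f$ to its Fourier coefficients $(f_j)$. With $\langle j\rangle=1+|j|$, Assumption 4 gives, uniformly in $\lambda\in[0,1]$,
$$\|A^{t/2}f\|^2\asymp\sum_{j\in\mathbb Z^d}\langle j\rangle^{2a}(\langle j\rangle^{-2p}+\lambda)^t|f_j|^2. \tag{10}$$
The same holds for $B$ with $b$ in place of $a$. By duality, $\|A^{-t/2}\psi(x')\|^2\asymp\sum_j\langle j\rangle^{-2a}(\langle j\rangle^{-2p}+\lambda)^{-t}$ for every $x'$, and similarly for $\phi$. Splitting the sums at $\langle j\rangle=J$ gives
$$N_X:=\sup_{x'}\|A^{-(1-\theta)/2}\psi(x')\|^2\asymp J^{d+2\tau},\qquad N_Z:=\sup_z\|B^{-\theta/2}\phi(z)\|^2\asymp J^d,$$
$$\mathfrak m(\lambda):=\lambda\|A^{-1/2}\psi(x)\|^2\asymp J^{d-2a}=\lambda^{(2a-d)/(2p)} .$$

**Step 2: Sizes of $h$ and $q$.** Let $\mu$ be the spectral measure of $S^*S$ at $\psi(x)$, so that $\mathfrak m(\lambda)=\int\lambda(s+\lambda)^{-1}d\mu$. By (10) and its analogue for $B$, both at $\lambda=0$,
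$$\|h\|_{L^2}^2\asymp\int\frac{s^{a/p}\,d\mu}{(s+\lambda)^2}\le\lambda^{a/p-2}\mathfrak m(\lambda)\asymp J^{d+4b+4\tau},$$
$$\|q\|_{L^2}^2\asymp\int\frac{s^{1+\theta}\,d\mu}{(s+\lambda)^2}\le\|B^{\theta/2}q\|^2\le N_X .$$
For a lower bound, Step 1 provides a constant $\omega\in(0,1)$ with $\mathfrak m(\omega\lambda)\le\mathfrak m(\lambda)/2$. Then
$$\tfrac12\mathfrak m(\lambda)\le\mathfrak m(\lambda)-\mathfrak m(\omega\lambda)\le\omega^{-1}\int\frac{\lambda s\,d\mu}{(s+\lambda)^2}.$$
So $y=s/(s+\lambda)$ has mean at least $\omega/2$ under the probability measure $d\nu=\lambda(s+\lambda)^{-1}d\mu/\mathfrak m(\lambda)$. By Jensen's inequality,
$$\int\frac{s^{1+\theta}\,d\mu}{(s+\lambda)^2}\ge\lambda^{\theta-1}\mathfrak m(\lambda)\int y^{1+\theta}d\nu\gtrsim J^{d+2\tau}.$$
Hence $\sigma_n^2:=n^{-1}\mathbb E[\varepsilon^2q(Z)^2]\asymp J^{d+2\tau}/n$.

**Step 3: Perturbation.** Let $u=\hat q-q$, $v=\hat h-h$, $e_1=\Delta\hat h$ and $e_2=-\Delta^*\hat q$. We have $u-Sv=e_1$. From $S^*q+\lambda h=\psi(x)=\hat S^*\hat q+\lambda\hat h$, we also have $S^*u+\lambda v=e_2$. Solving this system gives
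$$u=\lambda B^{-1}e_1+SA^{-1}e_2,\qquad v=A^{-1}(e_2-S^*e_1).$$
Define
$$\mathcal R=\max\{\|B^{\theta/2}u\|,\ \lambda^\theta\|A^{(1-\theta)/2}v\|\}.$$
Using $B^tS=SA^t$, $\|SA^{-1/2}\|\le1$ and $A,B\succeq\lambda I$, we find
$$\mathcal R\le\lambda^\theta\|B^{-\theta/2}e_1\|+\|A^{-(1-\theta)/2}e_2\|\le\rho+2\delta_\theta\mathcal R,$$
where
$$\delta_\theta=\|B^{-\theta/2}\Delta A^{-(1-\theta)/2}\|_{\rm HS},\qquad\rho=\lambda^\theta\|B^{-\theta/2}\Delta h\|+\|A^{-(1-\theta)/2}\Delta^*q\| .$$
Each of these norms is the norm of a centered i.i.d. average. Therefore
$$\mathbb E\delta_\theta^2\le\frac{N_XN_Z}n\asymp\frac{J^{2d+2\tau}}n\to0,\qquad\mathbb E\rho^2\lesssim\frac{\lambda^{2\theta}N_Z\|h\|_{L^2}^2+N_X\|q\|_{L^2}^2}n\lesssim\frac{J^{2d+4\tau}}n .$$
It follows that $\mathcal R=O_P(J^{d+2\tau}n^{-1/2})$.

**Step 4: The limit.** Replacing $(\hat q,\hat h)$ by $(q,h)$ in (9) costs at most
$$\mathcal R\,\{n^{-1/2}\|B^{-\theta/2}\xi_n\|+\lambda^{(1-\theta)/2}\|f^*\|\}.$$
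Since $\mathbb E\|B^{-\theta/2}\xi_n\|^2\lesssim N_Z$, this is $\sigma_n\,O_P(J^{d+\tau}n^{-1/2}+J^{d/2-a})=o_P(\sigma_n)$. The bias satisfies
$$|\lambda\langle h,f^*\rangle|\le\mathfrak m(\lambda)^{1/2}\beta(\lambda)=o(J^{d/2-a})=o(\sigma_n),$$
by Lemma 1 and $n=O(J^{2a+2\tau})$.

The remaining term is $P_n[\varepsilon q(Z)]$. We have $\|q\|_\infty\le N_Z^{1/2}\|B^{\theta/2}q\|\lesssim J^{d/2}\|q\|_{L^2}$, so its third-moment Lyapunov ratio is $O(J^{d/2}n^{-1/2})\to0$. Thus $\{\hat f_\lambda(x)-f^*(x)\}/\sigma_n\rightsquigarrow N(0,1)$.

**Step 5: Studentization.** Put $\tilde\varepsilon_i=y_i-\hat f_{1/n}(x_i)$. The weight of $y_i$ in $\hat f_\lambda(x)$ is $(\mathbf l_x^\top\mathbf G)_i=\hat q(z_i)/n$, so $n\hat\sigma(x)^2=P_n[\tilde\varepsilon^2\hat q^2]$.

The Lyapunov bound and the von Bahr–Esseen inequality with exponent $3/2$ give $P_n[\varepsilon^2q^2]/(n\sigma_n^2)\to1$ in probability. Finally,
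$$\{P_n(\tilde\varepsilon\hat q-\varepsilon q)^2\}^{1/2}\le(P_n\tilde\varepsilon^2)^{1/2}N_Z^{1/2}\mathcal R+\|\hat f_{1/n}-f^*\|\,(P_nq^2)^{1/2}.$$
The first term is $o_P(\sqrt n\sigma_n)$ by Step 3. The second is $o_P(\sqrt n\sigma_n)$ by Proposition 2, which applies because $S$ is injective. Hence $\hat\sigma(x)/\sigma_n\to1$ in probability. ∎
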